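\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\grad}{grad}

\title{A short convergence proof and a counterexample for an\\
extragradient-type algorithm on Hadamard manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the convergence theorem of Batista, Bento and Ferreira for an
extragradient method for point-to-set variational inequalities on Hadamard
manifolds. The theorem is false as stated: on the hyperbolic plane the
$\epsilon$-enlargement need not be lower semicontinuous, and the iterates can
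stay away from all solutions. After localizing the enlargement, we recover the
full conclusion under the original assumptions, by a short proof that needs no
lower semicontinuity theorem. The same proof covers the unmodified method in
Euclidean space, and for vector fields that are single-valued, strictly
monotone, or subdifferentials of coercive convex functions.

\medskip\noindent
{\bf Keywords:} Extragradient algorithm; Hadamard manifolds; local enlargement;
hyperbolic plane.
\end{abstract}

\section{Introduction}

Variational inequalities on manifolds contain both constrained convex
minimization and the search for zeros of monotone vector fields. Their study
began with N\'emeth \cite{Nemeth} for single-valued fields and with Li and Yao
\cite{LiYao} for multivalued ones. One family of extragradient methods uses a
line search to separate the current point from the solutions by a half-space,
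and then projects onto that half-space; see \cite{IS} for $\mathbb R^n$ and
\cite{FPN,TH} for single-valued fields on Hadamard manifolds.

For a multivalued operator, the steps of such a method may shrink to zero away
from the solutions. Iusem and Lucambio P\'erez \cite{IP} prevented this in
$\mathbb R^n$ by choosing the search direction through the
$\epsilon$-enlargement of \cite{BIS}. Batista, Bento and Ferreira defined the
enlargement on Hadamard manifolds in \cite{BBF1} and carried the method over in
\cite{BBF}. Their main result, \cite[Theorem~3.1]{BBF}, asserts that the method
either stops at an $\epsilon_k$-solution or converges to a solution. As in
\cite{IP}, the argument rests on lower semicontinuity of the enlargement, which
is the content of \cite[Theorem~2.1]{BBF}. All our references to \cite{BBF}
concern its arXiv version of April 2018.

Our purpose is to give a simpler convergence proof. We do not prove
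\cite[Theorem~3.1]{BBF} as it stands, because it is false. An explicit vector
field on the hyperbolic plane contradicts both it and \cite[Theorem~2.1]{BBF};
see Theorem~\ref{th:counter} and Proposition~\ref{pr:thin}. The cause is that
the enlargement at a point is tested against arbitrarily distant points. We
therefore test it only within a radius $R\in(0,\infty]$, so that $R=\infty$
gives exactly the method of \cite{BBF}. Theorem~\ref{th:main} obtains the
conclusion of \cite{BBF}, from the assumptions of \cite{BBF}, for every finite
$R$. It also does so for $R=\infty$ in the cases listed in the abstract.

The simplification is a direct lower bound on the length of the accepted step.
For finite $R$ it follows from uniform continuity on a compact set. This one
bound replaces the lower semicontinuity theorem, the separate proof that the
line search ends, and the analysis of limiting step sizes in
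\cite[Lemma~3.4]{BBF}. The Fej\'er argument and the fixed point approach to the
search direction are taken from the earlier work. Two further ideas have
well-known precedents. Restricting test points to a ball is the device behind
Nesterov's restricted merit function \cite{Nesterov}. That a direction which is
good for all nearby values of an operator allows a step of fixed length is the
principle of Goldstein's method \cite{Goldstein}.

Section~\ref{sec:not} fixes the notation. Section~\ref{sec:enl} treats the local
enlargement and introduces the hyperbolic example. Section~\ref{sec:alg}
contains the algorithm, its convergence and the counterexample, and
Section~\ref{sec:con} closes the paper.

\subsection{Notation and terminology}\label{sec:not}

Throughout, $M$ is a finite-dimensional Hadamard manifold with distance $d$, and
$P_{pq}$ is parallel transport along the geodesic from $p$ to $q$. We use the
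following standard facts; see \cite{BH,Sakai} and \cite[Corollary~3.1]{FO}. Closed
bounded sets are compact. The maps $\exp$, $\exp^{-1}$ and parallel transport are
jointly continuous in their arguments, and
\begin{equation}\label{eq:cos}
\|\exp_p^{-1}x-\exp_p^{-1}y\|\le d(x,y),\qquad p,x,y\in M.
\end{equation}
The projection $\Pi_C$ onto a nonempty closed convex set $C$ is continuous, and
a point $z\in C$ equals $\Pi_C(x)$ if and only if
\begin{equation}\label{eq:proj}
\langle\exp_z^{-1}x,\exp_z^{-1}q\rangle\le0,\qquad q\in C.
\end{equation}
Together, \eqref{eq:cos} and \eqref{eq:proj} give
\begin{equation}\label{eq:pyth}
d^2(\Pi_C(x),q)+d^2(x,\Pi_C(x))\le d^2(x,q),\qquad q\in C.
\end{equation}

Define the continuous function $\Phi:TM\times TM\to\mathbb R$ by
\[
\Phi(u,v):=\langle u,\exp_p^{-1}q\rangle+\langle v,\exp_q^{-1}p\rangle
=-\langle P_{pq}u-v,\exp_q^{-1}p\rangle,\qquad u\in T_pM,\ v\in T_qM.
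\]
If $p=\sigma(a)$ and $q=\sigma(b)$ for a geodesic $\sigma$, then
\begin{equation}\label{eq:line}
\Phi(u,v)=(b-a)\bigl(\langle u,\sigma'(a)\rangle-\langle v,\sigma'(b)\rangle\bigr).
\end{equation}
For a multivalued vector field $X$ and $B\subset M$, put
$X(B):=\bigcup_{p\in B}X(p)\subset TM$. We only consider fields with $\dom X=M$,
that is, with nonempty values. Such a field is \emph{monotone} if $\Phi\le0$ on
$X(M)\times X(M)$, and \emph{strictly monotone} if this inequality is strict for
distinct base points. A monotone field is \emph{maximal} if every $u\in TM$ with
$\Phi(u,\cdot)\le0$ on $X(M)$ belongs to $X(M)$. The subdifferential of a convex
function $f:M\to\mathbb R$ is maximal monotone and has domain $M$; see
\cite[Theorem~5.1]{LLM} and \cite{FO}.

\section{The local enlargement of monotone vector fields}\label{sec:enl}

In this section $X$ is maximal monotone, $\dom X=M$ and $R\in(0,\infty]$.

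\begin{definition}
For $\epsilon\ge0$, the \emph{$\epsilon$-enlargement of radius $R$} of $X$ is
\[
X_R^\epsilon(p):=\{u\in T_pM:\ \Phi(u,v)\le\epsilon
\text{ whenever } v\in X(q) \text{ and } d(p,q)\le R\}.
\]
We write $X^\epsilon:=X_\infty^\epsilon$. This is the enlargement of
\cite{BBF1,BBF}.
\end{definition}

The sets $X^\epsilon_R(p)$ are closed and convex, contain $X(p)$, and increase
with $\epsilon$. For $R=\infty$, items (i), (ii) and (iv) below are known
\cite{LLM,BBF1}.

\begin{proposition}\label{pr:basic}
Let $B\subset M$ be compact.
\begin{enumerate}
\item[(i)] $X(B)$ is compact.
\item[(ii)] $X_R^\epsilon(B)$ is bounded.
\item[(iii)] Let $u\in T_pM$ and $\rho>0$. If $\Phi(u,\cdot)\le0$ on $X(q)$
whenever $d(p,q)=\rho$, then the same holds whenever $d(p,q)\ge\rho$.
\item[(iv)] If $u^j\in X_R^{\epsilon_j}(p^j)$, $\epsilon_j\to0$ and
$u^j\to u\in T_pM$, then $u\in X(p)$.
\end{enumerate}
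\end{proposition}

\begin{proof}
(i) The set $X(B)$ is closed, by maximality and the continuity of $\Phi$. If it
were unbounded, it would contain $v^j$ with $\|v^j\|\to\infty$ and
$v^j/\|v^j\|\to e\in T_pM$. For $v\in X(\exp_pe)$ we would get
$\Phi(v^j,v)/\|v^j\|\to1$, contrary to monotonicity.

(ii) Let $0\ne u\in X_R^\epsilon(p)$ and $\rho=\min\{1,R\}$. Testing with
$v\in X(\exp_p(\rho u/\|u\|))$ gives $\|u\|\le\epsilon/\rho+\|v\|$. Now use (i).

(iii) Let $\sigma$ be a unit speed geodesic with $\sigma(0)=p$, let $b>\rho$, and
take $\xi\in X(\sigma(\rho))$ and $v\in X(\sigma(b))$. By \eqref{eq:line}, the
hypothesis and monotonicity give
$\langle u,\sigma'(0)\rangle\le\langle\xi,\sigma'(\rho)\rangle
\le\langle v,\sigma'(b)\rangle$. Hence $\Phi(u,v)\le0$.

(iv) In the limit, $\Phi(u,\cdot)\le0$ on $X(q)$ whenever $d(p,q)<R$. By (iii)
this holds for every $q$, and maximality applies.
\end{proof}

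The line search requires just one more property.

\begin{definition}
The pair $(X,R)$ has the \emph{approximation property} if, for every compact
$B\subset M$ and all $\epsilon,\eta>0$, there is $\tau>0$ such that
\begin{equation}\label{eq:approx}
p\in B,\quad d(p,y)\le\tau,\quad v\in X(y)\quad\Longrightarrow\quad
\|w-P_{yp}v\|\le\eta\ \text{ for some } w\in X_R^\epsilon(p).
\end{equation}
\end{definition}

\begin{lemma}\label{le:finite}
If $R<\infty$, then $(X,R)$ has the approximation property, with $w=P_{yp}v$.
\end{lemma}

\begin{proof}
Let $B'$ be the closed $(R+1)$-neighborhood of $B$. Consider
$(p,v,\xi)\mapsto\Phi(P_{yp}v,\xi)$, where $y$ is the base point of $v$. This
function is uniformly continuous on the compact set $B'\times X(B')\times X(B')$,
and it is nonpositive when $p=y$. So there is $\tau\in(0,1]$ such that it is at
most $\epsilon$ when $d(p,y)\le\tau$. For $p\in B$ this gives
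$P_{yp}v\in X_R^\epsilon(p)$.
\end{proof}

The rest of this section concerns $R=\infty$ and is not needed for convergence
when $R$ is finite.

\begin{lemma}\label{le:infinite}
The pair $(X,\infty)$ has the approximation property in each of these cases:
\begin{enumerate}
\item[\bf C1.] $X$ is single-valued;
\item[\bf C2.] $M$ is a Euclidean space;
\item[\bf C3.] for each $p\in M$ there are $\hat w\in T_pM$ and $\rho>0$ such that
$\Phi(\hat w,\cdot)<0$ on $X(q)$ whenever $d(p,q)=\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $(p^j,y^j,v^j)$ violates \eqref{eq:approx} with $\tau=1/j$. By
Proposition~\ref{pr:basic}(i) we may assume that $p^j\to p$ and
$v^j\to v\in X(p)$, so that $P_{y^jp^j}v^j\to v$. For a contradiction it suffices
to find, for large $j$, vectors $w^j\in X^\epsilon(p^j)$ tending to some $w$ with
$\|w-v\|<\eta$.

Under {\bf C1}, take $w^j=X(p^j)$. It tends to $v$ by
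Proposition~\ref{pr:basic}(i).

Under {\bf C2} we use the two-point transportation formula of \cite{BSS}. If
$p^j=p$, take $w^j=v$. Otherwise put $t=\|p^j-p\|$ and $x=p^j+(p^j-p)/t$, so that
$p^j=(p+tx)/(1+t)$. Choose $v'\in X(x)$ and let $w^j=(v+tv')/(1+t)$, based at
$p^j$. For $\xi\in X(M)$, expanding the inner products gives
\[
\Phi(w^j,\xi)=\frac{\Phi(v,\xi)+t\,\Phi(v',\xi)}{1+t}
+\frac{t\,\langle v'-v,x-p\rangle}{(1+t)^2}\le t\,\|v'-v\|.
\]
Since $t\to0$ and $v'$ stays bounded, $w^j\to v$ and eventually
$w^j\in X^\epsilon(p^j)$.

Under {\bf C3}, let $w=(1-\theta)v+\theta\hat w$ with $0<\theta<1$. Then
$\Phi(w,\cdot)\le\theta\,\Phi(\hat w,\cdot)$ on $X(M)$. For small $\theta$ we thus
have $\|w-v\|<\eta$ and, for $\xi\in X(q)$,
\[
\Phi(w,\xi)<\epsilon\ \text{ if } d(p,q)\le\rho,\qquad
\Phi(w,\xi)<0\ \text{ if } d(p,q)=\rho .
\]
For large $j$ both statements remain true with $p^j$ and $w^j=P_{pp^j}w$ in place
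of $p$ and $w$. Otherwise, by Proposition~\ref{pr:basic}(i), the offending vectors
$\xi$ would have a cluster point violating one of them. Now
Proposition~\ref{pr:basic}(iii) gives $w^j\in X^\epsilon(p^j)$.
\end{proof}

\begin{remark}
Strictly monotone fields satisfy {\bf C3} with any $\hat w\in X(p)$. If
$f:M\to\mathbb R$ is convex and has bounded sublevel sets, then $\partial f$
satisfies {\bf C3} with $\hat w=0$ and $\rho$ large, since
$\langle\xi,\exp_q^{-1}p\rangle\le f(p)-f(q)$ for $\xi\in\partial f(q)$.
\end{remark}

Some hypothesis is necessary in Lemma~\ref{le:infinite}. Skew linear operators
are known not to be enlarged at all \cite{BI}. We now show that in the hyperbolic
plane the same happens as soon as the field is a rotation on a half-plane.

\begin{example}\label{ex}
Write $a\cdot b$ and $|a|$ for the Euclidean product and norm. Let $M$ be the
Klein model of the hyperbolic plane, that is, the disc
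$\{x\in\mathbb R^2:|x|<1\}$ with the metric
\begin{equation}\label{eq:klein}
\langle a,b\rangle_x=\frac{a\cdot b}{1-|x|^2}
+\frac{(x\cdot a)(x\cdot b)}{(1-|x|^2)^2}.
\end{equation}
Geodesics run along chords, so $\exp_p^{-1}q$ is a positive multiple of $q-p$.
The map $x\mapsto(1,x)/\sqrt{1-|x|^2}$ is an isometry onto the hyperboloid model,
whose unit speed geodesics satisfy $\sigma''=\sigma$; see
\cite[Chapters~I.2 and~I.6]{BH}. Put
\[
g(x):=\frac{4x_2-1}{\sqrt{1-|x|^2}},\qquad f:=\max\{g,0\},\qquad
Jx:=(-x_2,x_1),\qquad X(x):=\partial f(x)-Jx .
\]
Along a unit speed geodesic, $\varphi=g\circ\sigma$ satisfies $\varphi''=\varphi$.
So $\varphi$ is convex where it is positive, and hence $f$ is convex. Explicitly,
\begin{equation}\label{eq:X}
X(x)=\begin{cases}
\{-Jx\}, & x_2<1/4,\\
\{\theta\grad g(x)-Jx:\ 0\le\theta\le1\}, & x_2=1/4,\\
\{\grad g(x)-Jx\}, & x_2>1/4.
\end{cases}
\end{equation}
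The field $x\mapsto Jx$ generates the rotations about $0$, which are isometries.
Therefore $\langle J\sigma,\sigma'\rangle$ is constant along each geodesic. By
\eqref{eq:line},
\begin{equation}\label{eq:killing}
\Phi(u-Jp,v-Jq)=\Phi(u,v),\qquad u\in T_pM,\ v\in T_qM.
\end{equation}
Thus $X$ is maximal monotone because $\partial f$ is, and $\dom X=M$.
\end{example}

\begin{proposition}\label{pr:thin}
In Example~\ref{ex}, $X^\epsilon(p)=\{-Jp\}$ for all $\epsilon\ge0$ and all
$p\in M$ with $p_2<1/4$. In particular, $X^\epsilon$ is not lower semicontinuous.
\end{proposition}

\begin{proof}
Let $w-Jp\in X^\epsilon(p)$. If $q_2\le1/4$, then $-Jq\in X(q)$, and
\eqref{eq:killing} gives $\langle w,\exp_p^{-1}q\rangle_p\le\epsilon$. Put
$a=(1/4-p_2)/2>0$. The Euclidean rays from $p$ in the directions
\[
e_1=(1,a),\qquad e_2=(-1,a),\qquad e_3=(0,-2a)
\]
reach the unit circle without leaving $\{x_2\le1/4\}$. They have infinite
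hyperbolic length, so $\langle w,e_i\rangle_p\le0$ for $i=1,2,3$. The $e_i$ span
the plane and add up to zero, whence $w=0$.

If $\bar p_2=1/4$, then $\grad g(\bar p)\ne0$. So the vector
$\grad g(\bar p)-J\bar p\in X^\epsilon(\bar p)$ is not a limit of vectors in
$X^\epsilon(p)$ as $p\to\bar p$ with $p_2<1/4$.
\end{proof}

\begin{remark}
The proof of \cite[Theorem~2.1]{BBF} chooses an index $k_0$ after fixing the test
pair $(q,v)$, and then uses it for all test pairs. Proposition~\ref{pr:thin} shows
that this gap cannot be filled.
\end{remark}

\section{The extragradient-type algorithm and its convergence}\label{sec:alg}

A point $p^*\in\Omega\subset M$ solves the \emph{variational inequality problem}
$\mathrm{VIP}(X,\Omega)$ if some $u^*\in X(p^*)$ satisfies
$\langle u^*,\exp_{p^*}^{-1}q\rangle\ge0$ for all $q\in\Omega$. Let
$S^*(X,\Omega)$ be the set of such points. We work under the four assumptions of
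\cite{BBF}:
\begin{itemize}
\item[\bf A1.] $\Omega$ is closed and convex, and $\dom X=M$;
\item[\bf A2.] $X$ is maximal monotone;
\item[\bf A3.] $S^*(X,\Omega)$ is nonempty;
\item[\bf A4.] all sets $\{x\in M:\langle v,\exp_y^{-1}x\rangle\le0\}$, with
$y\in M$ and $v\in T_yM$, are convex.
\end{itemize}

\medskip\hrule\medskip
\noindent{\bf Extragradient-type algorithm with radius $R\in(0,\infty]$}
\medskip\hrule\medskip

\noindent Fix $0<\delta_-<\delta_+<1$, $0<\alpha_-<\alpha_+$, $0<\beta<1$, and
sequences $\alpha_k\in[\alpha_-,\alpha_+]$ and $\beta_k\in[\beta,1]$.

\smallskip\noindent{\bf 1.} {\sc Initialization:} Choose $p^0\in\Omega$ and
$\epsilon_0>0$.

\noindent{\bf 2.} {\sc Iteration $k=0,1,\dots$:}
\begin{itemize}
\item[\bf(a)] \emph{Direction.} Find $u^k\in X_R^{\epsilon_k}(p^k)$ for which
\[
z^k:=\Pi_\Omega(\exp_{p^k}(-\alpha_ku^k)),\qquad s^k:=\exp_{p^k}^{-1}z^k,\qquad
r_k:=\|s^k\|
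\]
satisfy
\begin{equation}\label{eq:dir}
\langle w,s^k\rangle\le-\delta_+r_k^2/\alpha_k,\qquad w\in X_R^{\epsilon_k}(p^k).
\end{equation}
\item[\bf(b)] \emph{Stopping test.} If $r_k=0$ and $u^k\in X^{\epsilon_k}(p^k)$,
stop. If $r_k=0$ and $u^k\notin X^{\epsilon_k}(p^k)$, make a \emph{null step}: put
$\lambda_k=0$, $p^{k+1}=q^k=p^k$, $\epsilon_{k+1}=\epsilon_k/2$, and skip (c)
and (d).
\item[\bf(c)] \emph{Line search.} Put $\gamma_k(t):=\exp_{p^k}(ts^k)$. Let
$\lambda_k$ be the first $t$ among $\beta_k,\beta_k/2,\beta_k/4,\dots$ for which
some $v\in X(\gamma_k(t))$ satisfies
\begin{equation}\label{eq:armijo}
\langle v,\gamma_k'(t)\rangle\le-\delta_-r_k^2/\alpha_k .
\end{equation}
Let $v^k$ be such a vector, and put $y^k:=\gamma_k(\lambda_k)$.
\item[\bf(d)] \emph{Update.} With
$S_k:=\{x\in M:\langle v^k,\exp_{y^k}^{-1}x\rangle\le0\}$, put
\[
q^k:=\Pi_{S_k}(p^k),\qquad p^{k+1}:=\Pi_\Omega(q^k),\qquad
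\epsilon_{k+1}:=\min\{\epsilon_k,r_k^2\}.
\]
\end{itemize}
\hrule\medskip

\begin{remark}
For $R=\infty$ null steps cannot occur, and this is exactly the algorithm of
\cite{BBF}. For every $R$, the updates keep $p^k\in\Omega$ and $\epsilon_k>0$.
\end{remark}

The first lemma shows that each step can be carried out and bounds its length
from below.

\begin{lemma}\label{le:step}
\begin{enumerate}
\item[(i)] There is a vector $u^k$ as required in (a), and any such vector
satisfies $r_k\le\alpha_k\|u^k\|$.
\item[(ii)] Suppose that $(X,R)$ has the approximation property. For every compact
$B\subset M$ and all $\epsilon,r>0$ there is $c>0$ such that, whenever $p^k\in B$,
$\epsilon_k\ge\epsilon$ and $r_k\ge r$, the line search ends and
$\lambda_kr_k\ge c$. In particular, it ends whenever $r_k>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $u\in T_{p^k}M$ put $x=\exp_{p^k}(-\alpha_ku)$ and
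$s(u)=\exp_{p^k}^{-1}\Pi_\Omega(x)$. By \eqref{eq:cos} and \eqref{eq:pyth},
\[
\|\alpha_ku+s(u)\|^2\le d^2(x,\Pi_\Omega(x))\le\|\alpha_ku\|^2-\|s(u)\|^2 .
\]
Hence $\langle u,s(u)\rangle\le-\|s(u)\|^2/\alpha_k$, and so
$\|s(u)\|\le\alpha_k\|u\|$. The set $E=X_R^{\epsilon_k}(p^k)$ is nonempty, compact
and convex in the Euclidean space $T_{p^k}M$. By Brouwer's theorem,
$u\mapsto\Pi_E(u+s(u))$ has a fixed point $u^k\in E$. It satisfies
$\langle w,s(u^k)\rangle\le\langle u^k,s(u^k)\rangle$ for all $w\in E$, and
\eqref{eq:dir} follows.

(ii) Take $\tau$ from \eqref{eq:approx} with $\eta=(\delta_+-\delta_-)r/\alpha_+$.
Let $0<tr_k\le\tau$, $y=\gamma_k(t)$ and $v\in X(y)$. With
$w\in X_R^\epsilon(p^k)\subset X_R^{\epsilon_k}(p^k)$ as in \eqref{eq:approx},
inequality \eqref{eq:dir} gives
\[
\langle v,\gamma_k'(t)\rangle=\langle P_{yp^k}v,s^k\rangle
\le\langle w,s^k\rangle+\eta r_k\le-\delta_-r_k^2/\alpha_k .
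\]
So every trial value $t\le\tau/r_k$ is accepted. Thus the search ends, and either
$\lambda_k=\beta_k$ or $2\lambda_kr_k>\tau$. Take $c=\min\{\beta r,\tau/2\}$.
\end{proof}

\begin{lemma}\label{le:fejer}
Suppose that $\{p^k\}$ is infinite. Then $\{d(p^k,p^*)\}$ is nonincreasing for
every $p^*\in S^*(X,\Omega)$, the sequences $\{p^k\}$ and $\{u^k\}$ are bounded,
and $\lambda_kr_k^2\to0$.
\end{lemma}

\begin{proof}
Let $p^*$ be a solution, with associated vector $u^*$. At a step that is not null
we have $y^k\in\Omega$, so
$\langle v^k,\exp_{y^k}^{-1}p^*\rangle\le\Phi(u^*,v^k)\le0$. That is,
$p^*\in S_k$. Applying \eqref{eq:pyth} to $\Omega$ and to $S_k$, which is convex
by {\bf A4}, we get
\[
d^2(p^{k+1},p^*)\le d^2(q^k,p^*)\le d^2(p^k,p^*)-d^2(p^k,q^k).
\]
This also holds at null steps. It proves the first claim and, by {\bf A3}, shows
that $\{p^k\}$ is bounded and $d(p^k,q^k)\to0$. By
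Proposition~\ref{pr:basic}(ii), $\{u^k\}$ is bounded. Since
$d(p^k,y^k)\le r_k\le\alpha_+\|u^k\|$, Proposition~\ref{pr:basic}(i) gives a bound
$\|v^k\|\le L$. Finally, at a step that is not null,
$\exp_{y^k}^{-1}p^k=-\lambda_k\gamma_k'(\lambda_k)$ and $q^k\in S_k$. So
\eqref{eq:armijo} and \eqref{eq:cos} yield
\[
\frac{\delta_-}{\alpha_+}\lambda_kr_k^2\le\langle v^k,\exp_{y^k}^{-1}p^k\rangle
\le\langle v^k,\exp_{y^k}^{-1}p^k-\exp_{y^k}^{-1}q^k\rangle
\le L\,d(p^k,q^k)\to0. \qedhere
\]
\end{proof}

\begin{theorem}\label{th:main}
Assume {\bf A1}--{\bf A4}. Let $R<\infty$, or let $R=\infty$ and assume one of
{\bf C1}--{\bf C3}. Then the algorithm is well defined. If it stops at iteration
$k$, then $p^k$ is an $\epsilon_k$-solution, in the sense that
\[
\sup_{q\in\Omega,\ v\in X(q)}\langle v,\exp_q^{-1}p^k\rangle\le\epsilon_k .
\]
If it does not stop, then $\{p^k\}$ converges to a point of $S^*(X,\Omega)$.
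\end{theorem}

\begin{proof}
The approximation property holds by Lemma~\ref{le:finite} or
Lemma~\ref{le:infinite}, so the algorithm is well defined by Lemma~\ref{le:step}.
If it stops, then $z^k=p^k$, and \eqref{eq:proj} gives
$\langle u^k,\exp_{p^k}^{-1}q\rangle\ge0$ for $q\in\Omega$. Hence
$\langle v,\exp_q^{-1}p^k\rangle\le\Phi(u^k,v)\le\epsilon_k$ for all $v\in X(q)$.

Suppose that it does not stop. If $r_k\ge r>0$ for all $k\ge k_0$, then
$\epsilon_k\ge\min\{\epsilon_{k_0},r^2\}$ for these $k$. As $\{p^k\}$ is bounded,
Lemma~\ref{le:step}(ii) gives $\lambda_kr_k^2\ge cr$, contrary to
Lemma~\ref{le:fejer}. Therefore $\liminf r_k=0$. Since $\{\epsilon_k\}$ is
nonincreasing and $\epsilon_{k+1}\le\max\{\epsilon_k/2,r_k^2\}$, it follows that
$\epsilon_k\to0$.

Take a subsequence along which $r_k\to0$, $\alpha_k\to\bar\alpha>0$ and
$u^k\to\bar u\in T_{\bar p}M$. Then $\bar u\in X(\bar p)$ by
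Proposition~\ref{pr:basic}(iv), and
$\bar p=\Pi_\Omega(\exp_{\bar p}(-\bar\alpha\bar u))$ by continuity. So
$\bar p\in S^*(X,\Omega)$ by \eqref{eq:proj}. The sequence $\{d(p^k,\bar p)\}$ is
nonincreasing and has a subsequence tending to $0$. Hence $p^k\to\bar p$.
\end{proof}

\begin{remark}
The first paragraph of the proof uses only test points $q\in\Omega$. So if
$R\ge\operatorname{diam}\Omega$, one may drop the null steps and stop whenever
$r_k=0$. For bounded $\Omega$, the only change needed in the method of \cite{BBF}
is thus to replace $X^\epsilon$ by $X_R^\epsilon$, with such a finite $R$.
\end{remark}

It remains to show that {\bf A1}--{\bf A4} alone do not suffice when $R=\infty$.

\begin{theorem}\label{th:counter}
Let $M$ and $X$ be as in Example~\ref{ex}, and let $\Omega=M$. Then
{\bf A1}--{\bf A4} hold. For $R=\infty$, $p^0=(1/2,0)$ and any choice of the other
parameters, the algorithm has an infinite run that stays in the compact triangle
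\[
T:=\{x:\ x_1\le1/2,\ \ x_1+x_2\ge1/2,\ \ x_2\le1/4\},
\]
and $T$ contains no solution. Hence \cite[Theorem~3.1]{BBF} is false.
\end{theorem}

\begin{proof}
Example~\ref{ex} gives {\bf A1} and {\bf A2}. The solutions are the zeros of $X$,
and the origin is one, so {\bf A3} holds. For $v\neq0$, the sets in {\bf A4} are
intersections of the disc with Euclidean half-planes, and so are convex.

The vertices of $T$ are $(1/2,0)$, $(1/2,1/4)$ and $(1/4,1/4)$. Thus
\begin{equation}\label{eq:T}
0\le x_2\le x_1,\qquad 0<|x|^2\le5/16,\qquad x\in T.
\end{equation}
In particular $Jx\ne0$ on $T$. If $x_2=1/4$, then
$\langle\grad g(x),x\rangle_x=(1-|x|^2)^{-1/2}\ne0$, whereas
$\langle Jx,x\rangle_x=0$, so $Jx$ is not a multiple of $\grad g(x)$. By
\eqref{eq:X}, $X$ has no zero in $T$. Also, by \eqref{eq:T}, adding a positive
multiple of $Jx$, with $x\in T$, to a point of $T$ preserves the first two
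inequalities that define $T$.

We prove by induction that $p^k\in T$ and $p_2^k<1/4$. Suppose that this holds for
$p=p^k$, and put $\kappa:=\|Jp\|=|p|/\sqrt{1-|p|^2}\in(0,1)$.

\emph{Direction.} Proposition~\ref{pr:thin} forces $u^k=-Jp$. Then
$s^k=\alpha_kJp$, condition \eqref{eq:dir} holds, and $r_k=\alpha_k\kappa>0$. So
the algorithm does not stop.

\emph{Line search.} Let $\sigma(t)=\gamma_k(t/r_k)$, which has unit speed, and let
$\varphi=g\circ\sigma$. By \eqref{eq:T},
\[
\varphi'(0)=\frac{4p_1}{|p|}\ge2\sqrt2,\qquad
\varphi(0)^2=\frac{(1-4p_2)^2}{1-|p|^2}<2 .
\]
Since $\varphi''=\varphi$, the quantity $(\varphi')^2-\varphi^2$ is constant, and
it exceeds $6$. So $\varphi'>2$ everywhere. Moreover
$\langle J\sigma,\sigma'\rangle\equiv\kappa$. At a trial point $x$ with $x_2>1/4$,
the only $v\in X(x)$ has $\langle v,\sigma'\rangle=\varphi'-\kappa>0$, so
\eqref{eq:armijo} fails. At a trial point with $x_2\le1/4$, the vector
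$v=-Jx\in X(x)$ has $\langle v,\gamma_k'\rangle=-r_k^2/\alpha_k$, so
\eqref{eq:armijo} holds. Therefore $y=y^k$ is the first trial point with
$y_2\le1/4$, which exists because $p_2<1/4$. It has the form $y=p+\mu Jp$ with
$\mu>0$, and so $y\in T$. We take $v^k=-Jy$.

\emph{Update.} By \eqref{eq:klein}, $S_k=\{x\in M:Jy\cdot x\ge0\}$. The point
$q:=y/(1+\mu^2)$ lies in $S_k$, and $q=p+\mu Jq$ because $J^2=-I$. For $x\in S_k$,
\[
\langle p-q,x-q\rangle_q=-\frac{\mu\,Jq\cdot x}{1-|q|^2}\le0 .
\]
By \eqref{eq:proj}, $p^{k+1}=q^k=q$. Now $q-p$ is a positive multiple of $Jy$, and
$q_2=y_2/(1+\mu^2)<1/4$. Hence $q\in T$, and the induction is complete.
\end{proof}

\begin{remark}
The only free choice in this run is that of $v^k$ when $y_2^k=1/4$. At each
iteration this happens for at most countably many values of $\beta_k\in[\beta,1]$.
Choosing the $\beta_k$ successively outside these sets gives parameters for which
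the run is unique. So no rule for selecting $u^k$ and $v^k$ can rescue the
theorem. Compactness of $\Omega$ does not help either, since the same run occurs
when $\Omega$ is a sufficiently large closed ball about the origin.
\end{remark}

\section{Conclusions}\label{sec:con}

The convergence of the method reduces to two estimates. The projections force
$\lambda_kr_k^2\to0$, and the enlargement keeps $\lambda_kr_k$ away from zero as
long as $r_k$ stays away from zero. For the global enlargement of \cite{BBF}, the
second estimate holds under each of {\bf C1}--{\bf C3}, but it can fail in the
hyperbolic plane, and convergence fails with it. For an enlargement of finite
radius it holds on every Hadamard manifold. Assumption {\bf A4} is used only to
project onto $S_k$, and we have not addressed whether it can be removed.

\end{document}
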